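# PolarWrap: Mapping the Cube onto the Sphere with Angle Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive polar transformation of PolarQuant describes a uniformly random unit vector by $d-1$ independent angles. This description is not stable: one angle can move the vector by a constant, and making the angles uniform produces unbounded derivatives. We ask whether the sphere can be described by $d-1$ independent uniform numbers with a decoder that is stable at every point. We show that it can. For every even $d$ we construct a map from $[0,1]^{d-1}$ onto $\mathbb S^{d-1}$ that pushes Lebesgue measure exactly to the uniform measure and has Euclidean Lipschitz constant $O(1/\sqrt d)$, which is optimal. The construction clips the polar angles and then alternates random preconditioning with doubling of the first-level angles for twenty rounds. As a consequence, in every odd dimension the unit cube has a volume-preserving $O(1)$-Lipschitz map onto the ball of volume one. No homeomorphism achieves this, even without the volume constraint. An explicit two-round variant gives an efficiently computable nonlinear Kashin representation with no redundancy.

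## 1 Introduction

Compressing the Key-Value (KV) cache of a language model comes down to storing many high-dimensional vectors with a few bits per coordinate. One successful approach first applies a random rotation, so that the direction of each vector is uniform on the sphere, and then uses a quantizer designed for that distribution [1, 2, 3]. PolarQuant [1] does this through a change of variables. It pairs up coordinates recursively and obtains $d-1$ independent angles, each of which is rounded separately.

The angles play very different roles. The top-level angle concentrates in a window of width about $1/\sqrt d$, but its range is $[0,\pi/2]$, and changing it can move the vector by a constant. Replacing each angle by its quantile makes all the numbers uniform, but then the decoder has unbounded derivatives. This suggests the following question.

> *Can a uniformly random unit vector be decoded from $d-1$ independent uniform numbers so that every perturbation of the numbers moves the vector by at most a constant times their root-mean-square change?*

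In other words, we want a measure-preserving $O(1/\sqrt d)$-Lipschitz map from the cube onto the sphere of the same dimension. The cube is a classical Lipschitz image of Gaussian space [13], and we are asking for a compact form of the converse.

Several measure-preserving maps of this type are known. Griepentrog, Höppner, Kaiser and Rehberg [4] construct a volume-preserving bi-Lipschitz homeomorphism between the cube and the ball in each fixed dimension. Beltrán, Ferizović and López-Gómez [5] map the open cube to the sphere through the Gaussian quantile function, with derivatives that blow up at the boundary. A discrete relative is the bijection of Benjamini, Cohen and Shinkar [7] between the Boolean cube and a Hamming ball. To our knowledge, no dimension-free bound was known in the Euclidean problem.

There is also a topological obstruction. Cheng, Cheng and Wang [6] recently proved that the best homeomorphism from the unit ball of $\ell_\infty^n$ onto that of $\ell_2^n$ has Lipschitz constant $(\frac12+o(1))\log n$, with no condition on measures. Our maps avoid this loss by being many-to-one.

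A separate line of work obtains stability through redundancy. Kashin representations [8] expand every unit vector in a tight frame using $\lambda d$ coefficients of size $O_\lambda(1/\sqrt d)$, where $\lambda>1$. For linear decoders the redundancy cannot be removed.

### 1.1 Contributions

We answer the question by adding one operation to the polar transformation: doubling its first-level angles.

**Equidistribution by Angle Doubling.** Clipping the polar angles gives a stable chart that covers an exponentially small part of the sphere. We prove that twenty rounds of preconditioning and doubling spread this chart over the whole sphere, with density $1\pm O(d^{-6})$ at every point.

**An Optimal Map from the Cube to the Sphere.** A small correction makes the density exactly uniform. The result is Theorem 1, whose Lipschitz constant is optimal up to a universal factor. For the ball, it removes the logarithm of [6], holds in the stronger Euclidean sense, and preserves volume.

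**Kashin Representations without Redundancy.** If measure preservation is not required, two rounds with the Fourier matrix suffice. Theorem 2 gives a stable representation with exactly $d$ coefficients, $O(d\log d)$ decoding time and $\widetilde O(d^2)$ encoding time.

## 2 Preliminaries

We write $d=2m$ and identify $\mathbb R^d$ with $\mathbb C^m$. The unit sphere is $S$, its uniform probability measure is $\sigma$, and $|x|$ is the Euclidean norm. For a function on $S$ or a random variable, $\|\cdot\|_k$ is the $L^k$ norm. A map is *measure-preserving* if it pushes the measure of its domain forward to that of its target. The letters $C,c$ denote positive universal constants, and a subscript $\eta$ allows dependence on $\eta$. Random unitary matrices are Haar distributed and independent.

### 2.1 Recursive Polar Coordinates

Take a binary tree whose leaves are the $m$ complex coordinates. An internal node $v$ has $n_v$ leaves below it, of which $\lfloor n_v/2\rfloor$ are below its left child. For $x\in S$, let $p_v$ be the sum of $|x_i|^2$ over the leaves below $v$. The first-level angles $2\pi\phi_i$ and the higher-level angles $\psi_v\in[0,\pi/2]$ are defined by
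$$x_i=\sqrt{p_i}\,e^{2\pi \mathrm i\phi_i},\qquad B_v:=\cos^2\psi_v=p_{\mathrm{left}(v)}/p_v .$$
When $d$ is a power of two, this is the transformation of [1].

Under $\sigma$, the phases $\phi_i$ are i.i.d. uniform. Independently of them, $(p_i)$ is a vector of i.i.d. standard exponentials divided by their sum. Hence the $B_v$ are independent, with $B_v\sim\mathrm{Beta}(\lfloor n_v/2\rfloor,\lceil n_v/2\rceil)$.

Let $q_v$ be the quantile function of $B_v$, and let $\Theta(\phi,w)$ be the point with phases $\phi$ and $B_v=q_v(w_v)$. Then $\Theta:(\mathbb R/\mathbb Z)^m\times(0,1)^{m-1}\to S$ preserves measure, and it is a bijection onto the points with no zero coordinate.

**Fact 1** ([11, Section 5], [12]). *Let $q$ be the quantile function of a log-concave density with mean $\mu$ and standard deviation $s$. With $\bar w=\min(w,1-w)$,*
$$|q(w)-\mu|\le s\log(e/\bar w),\qquad s\le q'(w)\le 4s/\bar w .$$

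The last inequality holds because $1/q'$ is concave and has supremum at least $1/(\sqrt{12}\,s)$.

### 2.2 Analysis on the Sphere

We use the following standard results, together with the bound $(1+2/\delta)^{2k}$ on the size of a $\delta$-net of the unit sphere of $\mathbb C^k$.

**Fact 2** (Concentration and marginals [13, 14]).

- (a) *If $\varphi\ge0$ is $1$-Lipschitz on $S$ and vanishes on a set of measure at least $1/2$, then $\|\varphi\|_k\le C\sqrt{k/m}$ for $k\ge1$.*
- (b) *If $N$ is $\Lambda$-Lipschitz on $U(m)$ in the Frobenius norm, then $\Pr[N(Q)\ge\mathbb EN+t\Lambda]\le e^{-cmt^2}$.*
- (c) *The projection of a uniform point of $S$ onto a complex subspace of dimension $k<m$ has density $\binom{m-1}{k}(1-|z|^2)^{m-1-k}$ with respect to the uniform probability measure on the unit ball of that subspace. The direction of the orthogonal component is uniform and independent of it.*

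We write $f=\sum_jf_j$ for the expansion of $f$ into spherical harmonics of degree $j$.

**Fact 3** (Spherical harmonics [15, Chapter 12], [16]).

- (a) *Let $\mathcal P_{a,b}$ be the span of the monomials $z^\alpha\bar z^\beta$ of bidegree $(a,b)$, and let $\mathcal H_{a,b}$ be its harmonic subspace. Then $\mathcal P_{a,b}=\mathcal H_{a,b}\oplus|z|^2\mathcal P_{a-1,b-1}$. Each $\mathcal H_{a,b}$ is irreducible under $U(m)$, and $L^2(S)$ is their orthogonal sum.*
- (b) *If $X,X'$ are independent with density $f\in L^2(S)$, then*
$$\mathbb E\,e^{2m\theta\,\mathrm{Re}\langle X,X'\rangle}=\sum_j\kappa_j\|f_j\|_2^2,\qquad \kappa_j=\sum_{i\ge0}\frac{\Gamma(m)\,(m\theta)^{2i+j}}{i!\,\Gamma(m+i+j)} .$$
- (c) *A homogeneous harmonic polynomial $h$ of degree $j$ on $\mathbb R^d$ satisfies $\int|\nabla h|^2d\sigma=j(2j+d-2)\|h\|_2^2$, where $\nabla$ is the gradient in $\mathbb R^d$.*

**Fact 4** (Heat semigroup [17]). *On $S$ with $d\ge3$, we have $\|\nabla e^{t\Delta}f\|_\infty\le\min\{e^{-t}\,\mathrm{Lip}(f),\ \|f\|_\infty/\sqrt{2t}\}$, where $\mathrm{Lip}$ refers to geodesic distance.*

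## 3 PolarWrap

Section 3.1 turns the polar transformation into a stable chart. Section 3.2 shows how angle doubling spreads a density over the sphere. Section 3.3 combines the two. Until Theorem 1 we assume that $m$ is larger than a universal constant.

### 3.1 Clipped Polar Transformation

We discard a small constant probability $\eta$ from the tails of each higher-level angle. The value of $\eta$ is fixed at the end of Section 3.2.

**Lemma 1.** *Let $0<\eta\le1/4$. There are closed intervals $I_v\subset(0,1)$ of length $1-\eta$ such that the following hold, with $\Omega=\{\Theta(\phi,w):w_v\in I_v\text{ for all }v\}$.*

- (a) *Conditioning on $w_v\in I_v$ does not change the mean of $B_v$.*
- (b) *On $\Omega$, $c_\eta/m\le p_i\le K/m$ for every leaf $i$, where $K=(C\log(1/\eta))^C$.*
- (c) *The map $\Theta$ is $C_\eta/\sqrt m$-Lipschitz on $\mathbb R^m\times\prod_vI_v$.*
- (d) *If $m\ge C_\eta$, $x\in\Omega$, $x'\in S$ and $|x-x'|\le1/m$, then $x'$ has no zero coordinate, and for all $v$,*
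$$|w_v(x)-w_v(x')|+\mathrm{dist}(\phi_1(x),\phi_1(x'))\le m^2|x-x'| .$$

The proof is in Appendix A. Our chart is a slightly sheared version of this parametrization. The shear is needed only for the final correction.

**Definition 1** (Clipped Polar Chart). Let $c_v$ be the midpoint of $I_v$, and let $\ell=1-\eta-4/m$. For $(\phi,t)\in[0,1]^m\times[0,1]^{m-1}$, define
$$\iota(\phi,t)=\Theta(\phi,w),\qquad w_v=c_v+\ell\,(t_v-\tfrac12)+\tfrac1m\,\mathrm{dist}(\phi_1,\mathbb Z).$$

The map $(\phi,t)\mapsto(\phi,w)$ is $2$-Lipschitz, has constant Jacobian, and satisfies $w_v\in I_v$. So $\iota$ is $C_\eta/\sqrt m$-Lipschitz, and it sends Lebesgue measure to the uniform distribution on a set $D_0\subset\Omega$ with $\sigma(D_0)=\ell^{m-1}$.

### 3.2 Distribution of a Vector Under Angle Doubling

**Definition 2** (Angle Doubling). Define $W:\mathbb C^m\to\mathbb C^m$ by $W(x)_i=x_i^2/|x_i|$, with $W(x)_i=0$ when $x_i=0$. A *round* with unitary preconditioner $Q$ is the map $T_Q(x)=W(Q^*x)$.

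The map $W$ doubles every first-level angle and fixes all other angles, so it preserves norms and $\sigma$. It is $2$-Lipschitz by the identity
$$|ae^{\mathrm i\alpha}-be^{\mathrm i\beta}|^2=(a-b)^2+4ab\sin^2\tfrac{\alpha-\beta}2 .\tag{1}$$
Let $y^\flat$ be any vector with $W(y^\flat)=y$. Let $\epsilon\in\{\pm1\}^m$ be uniform, and write $\odot$ for the coordinatewise product. A round turns a density $f$ into the density
$$P_Qf(y)=\mathbb E_\epsilon\,f\big(Q(\epsilon\odot y^\flat)\big).$$
If $P$ is a product of $k$ such operators, then $Pf(y)=\mathbb Ef(X_y)$ for a random preimage $X_y$ of $y$. These preimages have two properties.

- **Contraction.** $X_y$ and $X_{y'}$ can be coupled so that $|X_y-X_{y'}|\le|y-y'|$. Indeed, by (1) we can choose roots with $|y^\flat-y'^\flat|\le|y-y'|$, use the same signs, and repeat.
- **Equivariance.** $X_{e^{\mathrm it}y}$ has the same law as $e^{\mathrm it/2^k}X_y$. This is the reason for using unitary preconditioners.

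We first measure the effect of one round in $L^2$. The next lemma is a unitary version of Klartag's estimate for orthogonal symmetrization [10, Proposition 3.2].

**Lemma 2.** *Let $f\in L^2(S)$ and $h=(P_Qf)\circ W$. Then $\mathbb E_Q\|h_j\|_2^2\le\lambda_j\|f_j\|_2^2$ for $j\ge1$, where $\lambda_j=0$ for odd $j$ and*
$$\lambda_j\le(8j/m)^{j/2},\qquad \lambda_j\le(J/m)^{J/4}\ \text{ for all real } 0<J\le j .$$
*In particular, $\mathbb E_Q\|P_Qf\|_2^2\le\frac{16}m\|f\|_2^2$ when $\int f\,d\sigma=0$.*

*Proof.* The function $h$ is the orthogonal projection of $f\circ Q$ onto the sign-invariant functions. By Fact 3(a) and Schur's lemma, the squared norm of the component in $\mathcal H_{a,b}$ is multiplied on average by $\lambda_{a,b}=\dim\mathcal H_{a,b}^{\mathrm{inv}}/\dim\mathcal H_{a,b}$. Put $\lambda_j=\max_{a+b=j}\lambda_{a,b}$.

By Fact 3(a), $\dim\mathcal H_{a,b}$ counts the monomials $z^\alpha\bar z^\beta$ of bidegree $(a,b)$ with $\alpha_1\beta_1=0$. The invariant dimension counts those among them for which every entry of $\alpha+\beta$ is even. There are none when $j$ is odd.

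Let $j=2i$. There are $\binom{m+i-1}{i}$ even choices of $\alpha+\beta$, and each splits in at most $2^j$ ways. Each of the $\binom{m+j-2}{j}$ choices of $\alpha+\beta$ with first entry zero contributes to the denominator. Hence
$$\lambda_{a,b}\le2^j\binom{m+i-1}{i}\Big/\binom{m+j-2}{j}\le\Big(\frac{4j}{m-1}\Big)^{j/2}.$$

For the second bound, assume by symmetry that $a\ge b$, and fix $\beta$. Then $\alpha$ ranges over the compositions of $a$ into $m'\in\{m-1,m\}$ nonnegative parts. The fraction of these with prescribed parities is at most
$$\binom{\lfloor a/2\rfloor+m'-1}{m'-1}\Big/\binom{a+m'-1}{m'-1}\le\Big(1+\frac{m-2}a\Big)^{-a/2}.$$
The right side decreases in $a$, and $a\ge J/2$, so it is at most $(J/m)^{J/4}$. For the last claim, use the first bound for $j=2$ and the second with $J=4$ for $j\ge4$. ∎

The clipped density has exponentially large $L^2$ norm, so a gain of $16/m$ per round is not enough by itself. The next lemma shows that a single round removes the exponential factor.

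**Lemma 3.** *There is a universal $\eta_1>0$ such that, for $\eta\le\eta_1$, the density $f=\mathbf 1_\Omega/\sigma(\Omega)$ satisfies $\mathbb E_Q\|P_Qf\|_2^2\le3$.*

See Appendix B for the proof. The main step is to pass from $L^2$ to a bound at every point. Each $P_Q$ averages over finitely many points, so some regularity is required. Set $r=m^{-11}$, and write $f\preceq g$ if $f(x)\le g(x')$ whenever $|x-x'|\le r$. By contraction, $f\preceq g$ implies $Pf\preceq Pg$.

**Lemma 4.** *There is a universal $\eta_2>0$ with the following property. Let $0\le f\preceq g$ be Borel functions with $\|g\|_2\le1$ and $\sup g\le e^{\eta_2m}$. Then, with probability $1-O(1/m)$,*
$$\sup_{y\in S}P_{Q_3}P_{Q_2}P_{Q_1}f(y)\le m .$$

The proof is in Appendix C. From now on, $\eta=\min\{\eta_1,\eta_2/3,1/4\}$.

### 3.3 PolarWrap Algorithm and Main Theorem

The decoder applies the chart, then twenty rounds, and then a correction $\Psi:S\to S$. The correction depends only on the preconditioners and is constructed in Appendix D.

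> **Algorithm 1: PolarWrap**
>
> **input:** $u\in[0,1]^{d-1}$, preconditioners $Q_1,\dots,Q_{20}\in U(m)$
> 1. $x\gets\iota(u)$  `// Clipped polar chart`
> 2. **for** $k=1,\dots,20$ **do** $x\gets W(Q_k^*x)$  `// Precondition and double`
> 3. **output:** $F(u)=\Psi(x)$  `// Correct the density`

**Theorem 1.** *There is a universal constant $C$ such that, for every even $d$, there is a measure-preserving map $F$ from $[0,1]^{d-1}$ onto $\mathbb S^{d-1}$ with*
$$|F(u)-F(u')|\le\frac C{\sqrt d}\,|u-u'|\qquad\text{for all }u,u' .$$
*For large $d$, Algorithm 1 gives such a map with probability $1-O(1/d)$. In that case the density after line 2 is everywhere within $m^{-6}$ of $1$, and $\Psi$ moves no point by more than $1/d$.*

The proof is in Appendix D. The order $1/\sqrt d$ is optimal, because any $L$-Lipschitz surjection satisfies $L^{d-1}\ge\mathrm{area}(S)\ge(c/\sqrt d)^{d-1}$. Composing $F$ with an equal-area projection gives the following corollary, also proved in Appendix D.

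**Corollary 1.** *For every odd $n$, there is a volume-preserving $C$-Lipschitz map from $[0,1]^n$ onto the Euclidean ball of volume one in $\mathbb R^n$.*

By [6, Theorem 1.3], every homeomorphism between these two bodies has Lipschitz constant $\Omega(\log n)$. So the map in Corollary 1 cannot be chosen injective in high dimensions.

## 4 KV Cache Quantization with PolarWrap

To store a key or value embedding, we keep its norm and choose $u$ such that $F(u)$ is its direction $y$. We round each $u_i$ to the midpoint of its dyadic interval of length $2^{-b_i}$. Suppose that $k$ of the rounded numbers are then overwritten by arbitrary values in $[0,1]$. By Theorem 1, the decoded direction $\hat y$ satisfies
$$|y-\hat y|^2\le\frac Cd\Big(k+\sum_i4^{-b_i}\Big).\tag{2}$$
One representation $u$ serves every choice of bit widths. The bound holds for all $y$, including embeddings that depend on the preconditioners through earlier generation steps.

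With $b_i=b$ and $k=0$ the error is $O(2^{-b})$, which an optimal net also achieves. The additional content of (2) is that any part of the code can be shortened, lost or corrupted at a proportional cost in squared error.

### 4.1 An Explicit Variant with an Efficient Encoder

We do not know how to find a preimage under $F$ efficiently. If we keep stability and give up measure preservation, the construction becomes explicit and encoding takes polynomial time. We use an algorithmic form of Spencer's theorem [19].

**Fact 5** ([20, Theorem 1.1]). *Given $A\in[-1,1]^{n\times k}$, one can find in expected time $\widetilde O(nk)$ signs $\epsilon\in\{\pm1\}^k$ with $\max_i|(A\epsilon)_i|\le C\sqrt{k\log(n/k+2)}$.*

**Theorem 2.** *Let $\mathcal F$ be the unitary Fourier matrix of order $m$. For a suitable universal constant $C_0$, the map*
$$G(u)=T_{\mathcal F}\Big(T_{\mathcal F}\Big(\tfrac{C_0}{\sqrt d}\big(u-\tfrac12\mathbf 1\big)\Big)\Big),\qquad u\in[0,1]^d,$$
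*is $4C_0/\sqrt d$-Lipschitz and its image contains the unit ball. It can be evaluated in $O(d\log d)$ operations. A preimage of any point of the unit ball can be found in expected time $\widetilde O(d^2)$.*

*Proof.* The Lipschitz bound and the evaluation time are immediate. Let $|y|\le1$, and draw $z=\mathcal F(\epsilon\odot y^\flat)$. Each coordinate is a Rademacher sum, so $\mathbb E|z_i|^4\le3/m^2$. After at most two trials in expectation, $\sum_i|z_i|^4\le6/m$. The $k$-th largest modulus in $z$ is then at most $(6/(mk))^{1/4}$.

For each power of two $k\le m$, consider the coordinates of $z$ whose rank lies in $[k,2k)$. Multiply the corresponding columns of $\mathcal F$ by $z_i^\flat$ and separate real and imaginary parts. This gives a real matrix with $2m$ rows, at most $k$ columns, and entries bounded by $m^{-1/2}(6/(mk))^{1/4}$.

Apply Fact 5 to each of these matrices, and let $\epsilon'$ collect the signs. Every real coordinate of $x=\mathcal F(\epsilon'\odot z^\flat)$ has absolute value at most
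$$\frac C{\sqrt m}\sum_{k}\Big(\frac km\Big)^{1/4}\sqrt{\log(2m/k+2)}\le\frac{C_0}{2\sqrt d},$$
where the sum is over powers of two. Finally, $T_{\mathcal F}(x)=z$ and $T_{\mathcal F}(z)=y$. ∎

Thus (2) also holds for $G$. A budget of $bd$ bits gives error $O(2^{-b})$, compared with $O_\lambda(2^{-b/\lambda})$ from rounding a Kashin representation with $\lambda d$ coefficients.

Nonlinearity is necessary here. If an affine map $u\mapsto Au+a$ on $[0,1]^d$ covers the unit ball, then the rows of $A^{-1}$ have norm at most $1/2$. The columns of $A$ therefore have norm at least $2$.

The first step of the encoder is the randomized Fourier transform of [21]. Choosing signs by Spencer's theorem to flatten a Fourier transform is due to Sharif and Hassibi [9], who treat finite constellations and pay for the signs in rate. Angle doubling lets a Lipschitz decoder discard the signs.

## 5 Conclusion

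The uniform measure on an odd-dimensional sphere is the image of the cube of the same dimension under a map with optimal Lipschitz constant, up to a universal factor. The map is built from the recursive polar transformation, random preconditioning and angle doubling. Our results are theoretical: the constant in Theorem 1 is large, and we have run no experiments. We leave open the case of odd $d$, efficient encoding for the measure-preserving map, and whether that map can be made injective outside a null set.

## A Proof of Lemma 1

The variable $B_v$ has a log-concave density. Its mean is $\mu_v=\lfloor n_v/2\rfloor/n_v\in[\frac13,\frac12]$, and its standard deviation is $s_v\in[\frac1{3\sqrt{n_v}},\frac1{2\sqrt{n_v}}]$.

**Part (a).** The integral of $q_v-\mu_v$ is negative over $[0,1-\eta]$ and positive over $[\eta,1]$. It therefore vanishes over some interval $I_v$ of length $1-\eta$.

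We also need $I_v$ to stay away from $0$ and $1$. On each of the two discarded intervals, $q_v-\mu_v$ has constant sign, and the two integrals have the same absolute value. One interval has length at least $\eta/2$. Since $q_v'\ge s_v$, the common absolute value is at least $s_v\eta^2/8$. By Cauchy–Schwarz, both intervals have length at least $\eta^4/64$.

Put $R=\log(64e/\eta^4)$. On $I_v$, Fact 1 gives
$$|q_v-\mu_v|\le\frac R{\sqrt{n_v}},\qquad q_v'\le\frac{C_\eta}{\sqrt{n_v}},\qquad \min(q_v,1-q_v)\ge\max\Big\{\frac{s_v\eta^4}{64},\ \frac13-\frac R{\sqrt{n_v}}\Big\}\ge c_\eta .\tag{3}$$

**Part (b).** For any node or leaf $v$, the number $mp_v/n_v$ is a product over the proper ancestors $a$ of $v$. Each factor is $B_a/\mu_a$ or $(1-B_a)/(1-\mu_a)$. By (3), it lies in $[c_\eta,3]$ and is within $3R/\sqrt{n_a}$ of $1$.

The sizes $n_a$ grow by a factor of at least $3/2$ along the path to the root. So there are $O(\log R)$ factors with $n_a\le36R^2$, and the product of the remaining factors lies in $[c,C]$. Consequently,
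$$c_\eta\le mp_v/n_v\le R^C\le K .\tag{4}$$

**Part (c).** If $x=(x'\cos\psi,x''\sin\psi)$ with $x',x''$ unit vectors, then $|dx|^2=d\psi^2+\cos^2\psi\,|dx'|^2+\sin^2\psi\,|dx''|^2$. By induction on the tree,
$$|dx|^2=4\pi^2\sum_ip_i\,d\phi_i^2+\sum_v\frac{p_v\,q_v'(w_v)^2}{4B_v(1-B_v)}\,dw_v^2 .$$
By (3) and (4), every coefficient is at most $C_\eta/m$. The domain is convex, so (c) follows.

**Part (d).** By (b), all coordinates have modulus at least $1/m$ on the segment from $x$ to $x'$. Extend $B_v$ and $\phi_1$ homogeneously of degree zero. On this segment their gradients have norm at most $m$. The density of $B_v$ is at most $1/s_v\le3\sqrt m$, so the gradient of $w_v$ has norm at most $3m^{3/2}$. Since $3m^{3/2}+m\le m^2$ for large $m$, (d) follows. ∎

## B Proof of Lemma 3

Let $X,X'$ be independent and uniform on $\Omega$, with squared moduli $p_i,p_i'$. Let $\theta>0$ satisfy $K\theta^2\le1/2$. The phases are uniform, and $\mathbb Ee^{t\cos2\pi\phi}\le e^{t^2/4}$. Hence
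$$\mathbb E\,e^{2m\theta\,\mathrm{Re}\langle X,X'\rangle}\le\mathbb E\exp\Big(m\sum_ia_ip_i\Big),\qquad a_i=m\theta^2p_i'.$$
Condition on $X'$. Then $\sum_ia_i=m\theta^2$ and $a_i\le K\theta^2\le1/2$.

The function inside the last expectation is convex in each $B_v$ separately. Clipping $B_v$ cannot increase the expectation of a convex function. To see this, subtract the affine function that agrees with it at the endpoints of $q_v(I_v)$. The difference is nonpositive inside this interval and nonnegative outside it. The affine function has the same expectation before and after clipping, by Lemma 1(a).

We may therefore remove the clipping one node at a time. Without clipping, $mp_i=\mathbb E[Z_i\mid p]$ for i.i.d. standard exponentials $Z_i$. Jensen's inequality now gives
$$\mathbb E\,e^{2m\theta\,\mathrm{Re}\langle X,X'\rangle}\le\mathbb E\prod_i(1-a_i)^{-1}\le\mathbb E\exp\Big(\sum_i(a_i+a_i^2)\Big)\le e^{m\theta^2+Km\theta^4}.\tag{5}$$

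Next we bound the coefficients in Fact 3(b) from below. We have $\Gamma(m+k)/\Gamma(m)\le m^ke^{k^2/(2m)}$. With $Z\sim\mathrm{Poisson}(m\theta^2)$, Jensen's inequality gives
$$\kappa_j\ge\theta^je^{m\theta^2}\,\mathbb E\,e^{-(Z+j)^2/(2m)}\ge\theta^j\exp\big(m\theta^2-m\theta^4-\theta^2-j^2/m\big).\tag{6}$$

Set $J=m/(2^{10}e^{16}K)$. For $1\le j\le J$, take $\theta^4=j/(Km)$, which satisfies $K\theta^2\le1/2$. All terms in Fact 3(b) are nonnegative, so (5) and (6) give
$$\|f_j\|_2^2\le e^{4j}(Km/j)^{j/4}.$$
By Lemma 2, $\lambda_j\|f_j\|_2^2\le(64e^{16}Kj/m)^{j/4}\le2^{-j}$. These degrees contribute at most $1$ to $\mathbb E\|P_Qf\|_2^2$, and degree zero contributes $1$.

The degrees $j>J$ contribute at most $(J/m)^{J/4}\|f\|_2^2\le e^{-J/4+2\eta m}$. Since $\eta K\to0$ as $\eta\to0$, this is at most $1$ when $\eta$ is small enough. ∎

## C Proof of Lemma 4

Define the random vector
$$Y_y=\epsilon\odot\big(Q_3(\epsilon'\odot y^\flat)\big)^\flat ,$$
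where $\epsilon,\epsilon'$ are independent sign vectors. For any function $\varphi$, we have $P_{Q_3}P_{Q_2}\varphi(y)=\mathbb E\varphi(Q_2Y_y)$. As before, $Y_y$ and $Y_{y'}$ can be coupled within distance $|y-y'|$. Unless stated otherwise, probabilities and norms of expressions in $Y_y$ are over the signs only.

Put $L_k=\log(em/k)$. On $[1,m]$, the function $kL_k$ is increasing and at most $m$.

We show that $Y_y$ is spread out for every $y$. We deduce that $Q_2Y_y$ behaves like a uniform point on two kinds of tests: Lipschitz functions and exponentially small sets. These control the low and high harmonics, respectively.

### C.1 Preimages Are Spread Out

The next lemma combines the uncertainty principle for random matrices, as in [8], with the usual splitting of a Rademacher sum [22].

**Lemma 5.** *With probability at least $1-1/m$ over $Q_3$, for all $y,v\in S$ and all integers $2\le k\le m$,*
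$$\|\langle Y_y,v\rangle\|_k\le C\sqrt{k/m}\,L_k .\tag{7}$$

*Proof.* Let $|z|_{(k)}$ be the Euclidean norm of the $k$ largest coordinates of $z$. For any unit vector $a$,
$$\Big\|\sum_i\epsilon_iz_ia_i\Big\|_k\le C|z|_{(k)} .\tag{8}$$
This follows from Cauchy–Schwarz on those $k$ coordinates and Khintchine's inequality on the rest, where $|z_i|\le|z|_{(k)}/\sqrt k$.

Let $\mathcal N_k$ be a union of $\frac12$-nets of the unit spheres of the $k$-dimensional coordinate subspaces. Then $|\mathcal N_k|\le e^{5kL_k}$ and $|z|_{(k)}\le2\max_{u\in\mathcal N_k}|\langle z,u\rangle|$.

For fixed unit vectors $u,u'$, Fact 2(c) gives $\Pr[|\langle Q_3u',u\rangle|>t]\le e^{-mt^2/2}$. Take $t^2=24kL_k/m$ and a union bound over $k$ and $u,u'\in\mathcal N_k$. The failure probability is at most $\sum_ke^{-2kL_k}\le1/m$. Applying the net inequality twice, we obtain
$$|Q_3^*u|_{(k)}\le C\sqrt{kL_k/m}\qquad\text{for all }k\text{ and all }k\text{-sparse unit vectors }u .\tag{9}$$

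Let $z=Q_3(\epsilon'\odot y^\flat)$ and $k'=\lceil kL_k\rceil\in[k,m]$. Apply (8) first to $\epsilon$ and then to $\epsilon'$:
$$\|\langle Y_y,v\rangle\|_k\le C\big\||z|_{(k)}\big\|_{k'}\le C|\mathcal N_k|^{1/k'}\max_{u\in\mathcal N_k}\|\langle\epsilon'\odot y^\flat,Q_3^*u\rangle\|_{k'}\le C\max_{u\in\mathcal N_k}|Q_3^*u|_{(k')} .$$
By (9), this is at most $C\sqrt{k'L_{k'}/m}\le C\sqrt{k/m}\,L_k$. ∎

For the rest of this appendix, fix $Q_3$ satisfying (7).

### C.2 Lipschitz Functions and Small Sets

**Lemma 6.** *Let $\varphi\ge0$ be $1$-Lipschitz on $S$ and vanish on a set of measure at least $1/2$. Let $2\le k\le m$ be an integer. With probability at least $1-e^{-m}$ over $Q_2$,*
$$\sup_y\|\varphi(Q_2Y_y)\|_k\le C\sqrt{k/m}\,L_k^{3/2}.$$

*Proof.* Fix $y$ and let $N(Q)=\|\varphi(QY_y)\|_k$. For any matrix $A$, apply (7) to each row and use Minkowski's inequality in $L^{k/2}$. This gives
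$$\big\||AY_y|\big\|_k\le\Lambda\|A\|_F,\qquad\Lambda=C\sqrt{k/m}\,L_k .$$
Hence $N$ is $\Lambda$-Lipschitz. By Jensen's inequality and Fact 2(a), $\mathbb EN\le\|\varphi\|_k\le C\sqrt{k/m}$.

A $\sqrt{k/m}$-net of $S$ can be chosen with at most $e^{3mL_k}$ points. Fact 2(b) with $t=C\sqrt{L_k}$ proves the claim on this net. By the coupling, $\|\varphi(Q_2Y_y)\|_k$ is $1$-Lipschitz in $y$, so the claim extends to all of $S$. ∎

We write $A^t$ for the open $t$-neighborhood of a set $A$ in $S$.

**Lemma 7.** *For every $c_1>0$ there is $c_2>0$ such that the following holds for large $m$. If $A\subset S$ is a Borel set with $\sigma(A^r)\le e^{-c_1m}$, then with probability at least $1-e^{-m}$ over $Q_2$,*
$$\sup_y\Pr[Q_2Y_y\in A]\le e^{-c_2m}.$$

*Proof.* Fix $y$, and choose a constant $0<\theta\le1/4$ with $8\theta^2\le c_1/2$. Let $Y_1,\dots,Y_\nu$ be independent copies of $Y_y$, where $\nu=\lceil\sqrt m\rceil$. We bound the probability, over both $Q_2$ and the signs, that all the points $Q_2Y_i$ lie in $A^{r/2}$.

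Condition on $Y_1,\dots,Y_{i-1}$ and their images under $Q_2$. Let $V$ be their complex span, and let $\Pi$ be the projection onto $V$. Use a $\frac12$-net of the unit sphere of $V$, Markov's inequality, and (7) with $k=\lfloor\delta m\rfloor$. If $\delta=\delta(\theta)$ is small enough, then
$$\Pr[|\Pi Y_i|>\theta]\le25^\nu\big(C\sqrt{k/m}\,L_k/\theta\big)^k\le25^\nu e^{-k}.\tag{10}$$

Now condition also on $Y_i$, and suppose that $|\Pi Y_i|\le\theta$. Then $Q_2Y_i=z+\sqrt{1-|z|^2}\,u$, where $z=Q_2\Pi Y_i$ is fixed and $u$ is uniform on the unit sphere of $(Q_2V)^\perp$. Let $\alpha$ be the probability that this point lies in $A^{r/2}$.

Whenever it does, the point $z'+\sqrt{1-|z'|^2}\,u$ lies in $A^r$ for every $z'\in Q_2V$ with $|z'-z|\le r/4$. Such $z'$ have norm at most $2\theta$. Fact 2(c) therefore gives $\sigma(A^r)\ge\alpha\,(r/4)^{2\nu}(1-4\theta^2)^m$, and so
$$\alpha\le(4/r)^{2\nu}e^{-c_1m/2}.\tag{11}$$

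Since $\nu\log(4/r)=o(m)$, the sum of (10) and (11) is at most $e^{-2c_2m}$ for a suitable $c_2$. Multiplying over $i$ gives
$$\mathbb E_{Q_2}\big(\Pr[Q_2Y_y\in A^{r/2}]\big)^\nu\le e^{-2c_2m\nu}.$$
By Markov's inequality, $\Pr[Q_2Y_y\in A^{r/2}]\le e^{-c_2m}$ except with probability $e^{-c_2m\nu}$ over $Q_2$.

Take a union bound over an $r/3$-net of $S$, which has $e^{O(m\log m)}$ points. For arbitrary $y$ with nearest net point $y'$, the coupling gives $\Pr[Q_2Y_y\in A]\le\Pr[Q_2Y_{y'}\in A^{r/2}]$. ∎

### C.3 Harmonics Are Dominated by Lipschitz Functions

**Lemma 8.** *Let $h$ be a sign-invariant spherical harmonic of degree $1\le j\le m$. There is a $1$-Lipschitz function $\varphi\ge0$ on $S$, vanishing on a set of measure at least $1/2$, such that*
$$|h(y^\flat)|\le11^j\|h\|_2\big(1+\sqrt{m/j}\,\varphi(y)\big)^j\qquad\text{for all }y\in S .$$

*Proof.* Regard $h$ as a homogeneous harmonic polynomial. Iterating Fact 3(c) gives $\int\|\nabla^kh\|_F^2\,d\sigma\le(4jm)^k\|h\|_2^2$. By Markov's inequality, the sign-invariant closed set
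$$\Gamma=\Big\{x\in S:\sum_{k=0}^j(4jm)^{-k}\|\nabla^kh(x)\|_F^2\le2(j+1)\|h\|_2^2\Big\}$$
has measure at least $1/2$. For $x\in\Gamma$ and any $z\in\mathbb R^d$, Taylor's formula gives
$$|h(x+z)|\le2^j\|h\|_2\sum_{k=0}^j\frac{j^k}{k!}\big(2\sqrt{m/j}\,|z|\big)^k\le(4e)^j\|h\|_2\big(1+\sqrt{m/j}\,|z|\big)^j .$$
Take $\varphi(y)=\mathrm{dist}(y,W(\Gamma))$. We have $\sigma(W(\Gamma))=\sigma(\Gamma)$. By contraction and sign-invariance, $\mathrm{dist}(y^\flat,\Gamma)\le\varphi(y)$. ∎

### C.4 Combining the Estimates

Let $\tilde f=P_{Q_1}f$, $\tilde g=P_{Q_1}g$ and $h=\tilde g\circ W$. Let $J=c_0m$, where $c_0\le e^{-2}$ is a small universal constant chosen below, and put $c_1=c_0/4$. We have $h_0\le1$ and $h_1=0$.

By Lemma 2, the sum $\sum_{j\ge2}(8j/m)^{-j/2}\|h_j\|_2^2$ has expectation at most $1$, and $\sum_{j>J}\|h_j\|_2^2$ has expectation at most $e^{-2c_1m}$. So with probability $1-O(1/m)$,
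$$\|h_j\|_2\le\sqrt m\,(8j/m)^{j/4}\quad(j\ge2),\qquad\sum_{j>J}\|h_j\|_2^2\le e^{-c_1m}.\tag{12}$$
Fix such a $Q_1$. Let $\varphi_j$ be the function that Lemma 8 gives for $h_j$, and define
$$M(y)=1+\sum_{2\le j\le J}11^j\|h_j\|_2\big(2+\sqrt{m/j}\,\varphi_j(y)\big)^j,\qquad A=\{y:\tilde f(y)>M(y)+1\}.$$

Suppose that $y\in A$ and $|y'-y|\le r$. Since $r\sqrt m\le1$, we have $\sum_{j\le J}h_j(y'^\flat)\le M(y)$. Since $\tilde f\preceq\tilde g$, we also have $\tilde g(y')>M(y)+1$. Thus $h-\sum_{j\le J}h_j$ exceeds $1$ on $W^{-1}(A^r)$. Chebyshev's inequality and (12) give $\sigma(A^r)\le e^{-c_1m}$.

The set $A$ and the functions $\varphi_j$ do not depend on $Q_2$. Apply Lemma 7 to $A$, and apply Lemma 6 to each $\varphi_j$ with $k=j$. With probability at least $1-me^{-m}$, all these conclusions hold. In that case, for every $y$,
$$\mathbb EM(Q_2Y_y)\le1+\sqrt m\sum_{2\le j\le J}\big(C(j/m)^{1/4}L_j^{3/2}\big)^j\le1+\sqrt m .$$
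Here $C$ does not depend on $c_0$, and we choose $c_0$ so that each base in the sum is at most $1/2$.

Finally, set $\eta_2=c_2$. Since $\tilde f\le e^{\eta_2m}$ everywhere and $\tilde f\le M+1$ outside $A$,
$$P_{Q_3}P_{Q_2}\tilde f(y)\le\mathbb EM(Q_2Y_y)+1+e^{\eta_2m}e^{-c_2m}\le\sqrt m+3\le m .\qquad∎$$

## D Proof of Theorem 1

In D.1–D.3 we assume that $m$ is large. Bounded dimensions are treated in D.4.

### D.1 The Density After Twenty Rounds

Let $\xi_v=w_v-c_v-\mathrm{dist}(\phi_1,\mathbb Z)/m$. For $|a|\le1/m$, define
$$D_a=\{\Theta(\phi,w):|\xi_v|\le\ell/2+a\text{ for all }v\},\qquad\rho_a=\mathbf 1_{D_a}/\sigma(D_0).$$
Then $D_0$ is the image of $\iota$, and $D_a\subset\Omega$. Also $\sigma(D_a)=(\ell+2a)^{m-1}$ and $\rho_a\le e^8\,\mathbf 1_\Omega/\sigma(\Omega)$.

Put $\gamma=m^2r=m^{-9}$. By Lemma 1(d), $\rho_a\preceq\rho_{a+\gamma}$ whenever both are defined.

Let $P'=P_{Q_{17}}\cdots P_{Q_1}$ and $P=P_{Q_{20}}P_{Q_{19}}P_{Q_{18}}P'$. Define
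$$f=\max_\pm|P'\rho_{\pm\gamma}-1|,\qquad g=|P'\rho_{2\gamma}-1|+|P'\rho_{-2\gamma}-1| .$$
For $|x-x'|\le r$, we have $P'\rho_{-2\gamma}(x')\le P'\rho_{\pm\gamma}(x)\le P'\rho_{2\gamma}(x')$. Hence $f\preceq g$.

Apply Lemma 3 to the first round and Lemma 2 to the next sixteen. Since $\int\rho_{\pm2\gamma}\,d\sigma=1+O(m^{-8})$, this gives $\mathbb E\|g\|_2^2\le Cm^{-16}$. So $\|g\|_2\le m^{-7}$ with probability $1-O(m^{-2})$. Moreover, $m^7\sup g\le Cm^7e^{2\eta m}\le e^{\eta_2m}$.

Lemma 4 therefore applies to $m^7f$ and $m^7g$ with the last three preconditioners. With probability $1-O(1/m)$,
$$|P\rho_{\pm\gamma}(y)-1|\le m^{-6}\qquad\text{for every }y\in S .\tag{13}$$
Fix such preconditioners. The density after line 2 of Algorithm 1 is $\rho=P\rho_0$. It lies between $P\rho_{-\gamma}$ and $P\rho_\gamma$, so $|\rho-1|\le m^{-6}$ everywhere.

### D.2 Removing the Jumps

The density $\rho$ is discontinuous. We smooth it along the circles $t\mapsto e^{\mathrm it}y$, which cross its jumps transversally because of the shear in Definition 1. Let $\beta=r/6$.

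**Lemma 9.** *If $|y-y'|\le\beta$, then*
$$\int_{-2\beta}^{2\beta}|\rho(e^{\mathrm it}y)-\rho(e^{\mathrm it}y')|\,dt\le\frac2m\,|y-y'| .$$

*Proof.* Let $N=2^{20}$. For $x,x'\in S$ with $|x-x'|\le\beta$, and for $|t|\le2\beta$, put $x_t=e^{\mathrm it/N}x$ and $x_t'=e^{\mathrm it/N}x'$. All these points are within distance $r$ of one another.

Call $t$ *bad* if exactly one of $x_t,x_t'$ lies in $D_0$. If a bad $t$ exists, then all these points lie in $D_\gamma\setminus D_{-\gamma}$. By Lemma 1(d), at a bad $t$ some $\xi_v(x_t)$ is within $m^2|x-x'|$ of $\ell/2$ or $-\ell/2$.

Along $x_t$, every $w_v$ is constant and $\phi_1$ moves at speed $1/(2\pi N)$. So $\xi_v(x_t)$ consists of at most two linear pieces, with slopes $\pm1/(2\pi Nm)$. Summing over the nodes, the two pieces and the two signs, the bad set has length at most $16\pi Nm^4|x-x'|\le m^5|x-x'|$. Thus
$$\int_{-2\beta}^{2\beta}|\rho_0(x_t)-\rho_0(x_t')|\,dt\le m^5|x-x'|\,(\rho_\gamma-\rho_{-\gamma})(x).$$
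Take $(x,x')=(X_y,X_{y'})$ under the contracting coupling, and take expectations. By equivariance, the integral in the lemma is at most $m^5|y-y'|\,P(\rho_\gamma-\rho_{-\gamma})(y)$. Now apply (13). ∎

Define
$$\tilde\rho(y)=\frac1{2\beta}\int_{-\beta}^\beta\rho(e^{\mathrm is}y)\,ds,\qquad U_y(t)=\int_0^t\rho(e^{\mathrm is}y)\,ds,\qquad\bar U_y(t)=\frac1{2\beta}\int_{-\beta}^\beta U_y(t+s)\,ds .$$
Then $\bar U_y'(t)=\tilde\rho(e^{\mathrm it}y)\ge1/2$ and $\bar U_y(-\beta)\le0\le\bar U_y(\beta)$. Let $\tau(y)\in[-\beta,\beta]$ be the unique zero of $\bar U_y$, and set $\Psi_1(y)=e^{\mathrm i\tau(y)}y$.

The definitions give $\bar U_y\big(t+\tau(e^{\mathrm it}y)\big)=U_y(t)$. So on the circle through $y$, the map $\Psi_1$ acts as $t\mapsto\bar U_y^{-1}(U_y(t))$. This increasing map commutes with shifts by $2\pi$ and sends $\rho\,dt$ to $\tilde\rho\,dt$. Since $\sigma$ is a mixture of the uniform measures on these circles, $\Psi_1$ sends $\rho\,d\sigma$ to $\tilde\rho\,d\sigma$.

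If $|y-y'|\le\beta$, Lemma 9 gives $|\bar U_y-\bar U_{y'}|\le\frac2m|y-y'|$ on $[-\beta,\beta]$, and also bounds the difference of the smoothed densities. We obtain
$$|\tau(y)-\tau(y')|\le\frac4m|y-y'|,\qquad|\tilde\rho(y)-\tilde\rho(y')|\le\frac{|y-y'|}{m\beta}.$$
In geodesic distance, $\Psi_1$ is therefore $(1+4/m)$-Lipschitz and $\tilde\rho$ is $m^{11}$-Lipschitz. We still have $|\tilde\rho-1|\le m^{-6}$.

### D.3 Making the Density Uniform

We use transport along the heat flow, as in [18]. Let $H_t=e^{t\Delta}\tilde\rho$ and $\omega(t)=\|\nabla H_t\|_\infty$. Fact 4 gives the two bounds $\omega(t)\le m^{11}$ and $\omega(t)\le m^{-6}e^{-t/2}t^{-1/2}$. Their geometric mean with weights $1/4$ and $3/4$ is
$$\omega(t)\le m^{-7/4}\,t^{-3/8}e^{-3t/8}.\tag{14}$$

Given a unit tangent vector $v$ at $x$, let $Z$ generate the rotations in the plane of $x$ and $v$. Then $|Z|\le1$ on $S$, the field $Z$ commutes with $\Delta$, and $\nabla^2H_t(v,v)=Z^2H_t(x)$. Writing $Z^2H_t=Ze^{t\Delta/2}ZH_{t/2}$ and using Fact 4, we get $\|\nabla^2H_t\|_{\mathrm{op}}\le\omega(t/2)/\sqrt t$.

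The vector field $V_t=-\nabla\log H_t$ satisfies the continuity equation $\partial_tH_t+\mathrm{div}(H_tV_t)=0$. Since $H_t\ge1/2$,
$$|V_t|\le2\omega(t),\qquad\|\nabla V_t\|_{\mathrm{op}}\le\frac{2\omega(t/2)}{\sqrt t}+4\omega(t)^2 .$$
By (14), both bounds have integral $O(m^{-7/4})$ over $(0,\infty)$.

The flow of $V_t$ from time $t_0>0$ to time $t_1$ sends $H_{t_0}d\sigma$ to $H_{t_1}d\sigma$. By these bounds and Grönwall's inequality, it converges uniformly as $t_0\to0$ and $t_1\to\infty$. The limit $\Psi_2$ sends $\tilde\rho\,d\sigma$ to $\sigma$. It has geodesic Lipschitz constant $1+O(m^{-7/4})$ and moves points by $O(m^{-7/4})$.

Set $\Psi=\Psi_2\circ\Psi_1$. For large $m$, this map is $2$-Lipschitz in geodesic distance and moves points by at most $1/d$. The map
$$F=\Psi\circ T_{Q_{20}}\circ\cdots\circ T_{Q_1}\circ\iota$$
preserves measure and multiplies lengths of curves by at most $2^{21}C_\eta/\sqrt m$. The cube is convex and $\eta$ is universal, so this is the claimed Lipschitz bound. The image of $F$ is compact and has full measure, so it is all of $S$.

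### D.4 Bounded Dimensions and Corollary 1

Let $n=d-1$. For $\alpha\in[0,\pi/2]$, put $I(\alpha)=\int_0^\alpha\sin^{n-1}t\,dt$ and $R(\alpha)=(I(\alpha)/I(\pi/2))^{1/n}$. The Lambert projection
$$(v\sin\alpha,\ \pm\cos\alpha)\mapsto R(\alpha)\,v,\qquad v\in\mathbb S^{n-1},$$
sends the uniform measure on either hemisphere to the uniform measure on the unit ball of $\mathbb R^n$.

The substitution $\sin t=s\sin\alpha$ gives $\frac1n\sin^n\alpha\le I(\alpha)\le I(\pi/2)\sin^n\alpha$. The projection stretches by $R/\sin\alpha$ tangentially and by $R'=R\sin^{n-1}\alpha/(nI(\alpha))$ radially. Both factors are therefore at most $1$, and both are bounded below by a positive function of $n$.

For bounded $d$, map the cube onto the ball by the volume-preserving bi-Lipschitz map of [4], suitably scaled. Then apply the inverse Lambert projection onto the hemisphere $\{\mathrm{Im}\,x_1\ge0\}$, and double the angle of $x_1$. The composition is Lipschitz and measure-preserving. Enlarging $C$ to cover these finitely many dimensions completes the proof of Theorem 1.

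For Corollary 1, compose $F$ with the Lambert projection and dilate to the ball of volume one, whose radius is at most $\sqrt n/2$. ∎
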